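# A Logarithmic Stability Threshold for Open Multi-cluster Games with Like-minded Newcomers

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how far player turnover can move the Nash equilibrium (NE) of an open multi-cluster game when each newcomer's gradient is close to its cluster's average at the *current* NE. The permanent players form a Lipschitz, strongly monotone game, and each cluster is at most $K$ times as large as its permanent core. A spectral radius $\rho$ measures how differently the members of a cluster react to a change of equilibrium. If $\rho<1/(4\ln K)$, then for every order of arrivals and departures the NE stays bounded, and its path length is at most linear in the number of arrivals. Nonlinear costs, vector strategies and convex constraints are allowed. Conversely, with $\rho=O(1/\ln K)$ there are unconstrained scalar games, strongly monotone at every stage, in which suitably ordered turnover makes the NE diverge exponentially. Over games with scalar strategies and any number of clusters, the critical value of $\rho$ is $(1+o(1))/\ln K$ as $K\to\infty$. In unconstrained optimization with uniformly strongly convex costs, the same entry rule permits at most square-root drift.

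**Keywords:** Multi-cluster games, open networks, state-dependent entry, equilibrium drift, stability threshold.

## 1. INTRODUCTION

In a multi-cluster game, the members of each cluster jointly minimize their average cost while the clusters compete (Meng and Li, 2023). When the network is open, arrivals and departures change these costs and move the NE. Before asking how fast an algorithm follows this target, one needs to know whether it can be followed at all.

Existing work controls the target through an external bound. Hendrickx and Rabbat (2020) place all local minimizers in a fixed ball. Deplano et al. (2025) and Tao et al. (2026) assume that the solution moves by a bounded amount per step. Lei et al. (2026) treat open multi-coalition games on compact strategy sets, and Duvocelle et al. (2023) bound the tracking error in terms of a given equilibrium path length. The closest work is Sun et al. (2026). They argue that players join when they share similar motivations, and express this as a bound on each newcomer's gradient at the NE of the permanent players. Their Lemma 3 then confines all later equilibria to a fixed ball.

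That baseline NE, however, may never be played again after the first arrival. A prospective member sees the current equilibrium. If newcomers resemble their cluster as it is when they join, then the equilibrium selects the population, which in turn determines the equilibrium. Membership-dependent admission has been studied for single social groups (Alon et al., 2016), but we know of no stability criterion for this feedback loop in games.

This paper determines when the loop is stable under worst-case turnover. Its contributions are as follows.

1. For a Lipschitz, strongly monotone baseline, a spectral condition bounds both the NE and its path length (Theorem 1). Cluster size enters the condition only logarithmically. Under it, the drift bounds assumed in earlier work become conclusions.
2. For every such baseline with at least two clusters and unconstrained scalar strategies, heterogeneity of order $1/\ln K$ permits exponential divergence when $K$ is large (Theorem 2). No positive churn rate, however small, then allows a bounded tracking error (Corollary 1).
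3. The critical heterogeneity is $\Theta(1/\ln K)$ for all $K>1$. For scalar strategies and an unrestricted number of clusters, its asymptotic constant is exactly one (Theorem 3).

The main tool is a logarithmic bound on the path length of an open average (Lemma 1). It is combined with a small-gain argument of the kind used for asynchronous iterations (Chazan and Miranker, 1969). Our induction on the number of changing seats is inspired by work on arbitrary products of projections (Meshulam, 1996; Güntürk and Thao, 2019).

Section 2 states the model, and Section 3 proves the main results. Section 4 treats Cournot competition and single-cluster optimization. Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\rho(\cdot)$ is the spectral radius, and $t^+=\max\{t,0\}$. For a block vector $z=\mathrm{col}(z_1,\dots,z_m)$, write $|z|=\mathrm{col}(\|z_1\|,\dots,\|z_m\|)$ and $\|z\|_1=\mathbf 1^\top|z|$. Vector inequalities are entrywise.

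## 2. PROBLEM FORMULATION

There are $m$ clusters. The members of cluster $i$ agree on a strategy $x_i$ in a nonempty closed convex set $\Omega_i\subset\mathbb R^{q_i}$, and $\Omega=\prod_i\Omega_i$. Player $j$ of cluster $i$ has cost $f_j(x)$ and gradient $g_j=\nabla_{x_i}f_j$.

At time $k$, cluster $i$ has a member set $\mathcal V_i^k$ of size $n_i^k$. As in Sun et al. (2026), its $n_i^0\ge1$ initial members are *permanent*. All other players are called *newcomers*, and a returning player counts as a new one. Each step is a strategy update, an arrival of some players, or a departure of some newcomers. The sizes satisfy $n_i^k\le K_in_i^0$ for constants $K_i>1$. Define

$$F_i^k=\frac1{n_i^k}\sum_{j\in\mathcal V_i^k}g_j,\qquad F^k=\mathrm{col}(F_1^k,\dots,F_m^k),\qquad G=F^0 .$$

**Assumption 1.** The baseline map $G$ is $L$-Lipschitz and $\mu$-strongly monotone.

**Assumption 2.** At every time, the average cost of each cluster is convex in its own strategy.

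An NE at time $k$ is therefore a solution of the variational inequality $\mathrm{VI}(F^k)$, that is, a point $x\in\Omega$ with $\langle F^k(x),y-x\rangle\ge0$ for all $y\in\Omega$. It is unique in Theorem 1 and in all our constructions, and is denoted by $x^{*,k}$.

**Assumption 3.** If player $j$ joins cluster $i$ at time $k$, then its mismatch
$$e_j=F_i^{k-1}(x^{*,k-1})-g_j(x^{*,k-1})$$
satisfies $\|e_j\|\le M$.

**Remark 1.** At an interior equilibrium, Assumption 3 reads $\|g_j(x^{*,k-1})\|\le M$. This is Assumption 3 of Sun et al. (2026) with the baseline NE replaced by the NE that the newcomer observes.

Let $X(z)$ be the solution of $\mathrm{VI}(G-z)$. It is the baseline equilibrium when cluster $i$ receives a linear subsidy $z_i$. By Assumption 1, $X$ is well defined and $1/\mu$-Lipschitz. Define the *value* of a newcomer $j$ in cluster $i$ by

$$v_j(z)=(G_i-g_j)(X(z)),$$

and set $v_j=0$ for permanent players.

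**Assumption 4.** There is a nonnegative $m\times m$ matrix $H$ such that every newcomer $j$ of cluster $i$ satisfies
$$\|v_j(z)-v_j(z')\|\le(H|z-z'|)_i\quad\text{for all }z,z'.$$

For example, if $g_j-G_i$ is $\sigma_i$-Lipschitz, one may take $H_{il}=\sigma_i/\mu$. This is the similarity condition of distributed optimization (Arjevani and Shamir, 2015). Assumption 4 places no bound on constant differences between gradients.

## 3. MAIN RESULT

Let $c_i=1$ if $q_i=1$ and $c_i=2$ otherwise. Define

$$T_i=\min\{K_i-K_i^{-1},\ 2+c_i\ln K_i\},\qquad T=\mathrm{diag}(T_1,\dots,T_m).$$

Using the first term for $K_i\le e$ and the second for $K_i\ge e$, one obtains

$$1-K_i^{-1}\le T_i\le4\ln K_i. \tag{1}$$

We begin with a single group of points that do not move.

**Lemma 1.** Consider $n\le K_in_i^0$ points in the closed unit ball of $\mathbb R^{q_i}$, of which $n_i^0$ are permanent and lie at the origin. Apply any finite sequence of two operations: insert a point at the current mean, or delete a nonpermanent point. The successive means satisfy

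$$\|y_0\|+\sum_t\|y_t-y_{t-1}\|\le T_i .$$

If only one initial point is nonzero, the left side is at most $2/n_i^0$.

*Proof:* Drop the index $i$ and denote the points by $b_j$. Carry out each deletion continuously, by lowering the weight $w_d$ of the deleted point from one to zero. The weighted mean $y$ then moves along a segment, or stays fixed if $b_d=y$. Parametrize its path by arc length $s$, with unit direction $\xi$. Put

$$\ell_j=\|b_j-y\|,\qquad u_j=(b_j-y)/\ell_j,\qquad S=\sum_jw_j\ell_j .$$

Operations that do not move $y$ do not change $S$, and all $u_j$ are defined except at finitely many $s$. Differentiating $\sum_jw_j(b_j-y)=0$ gives $-w_d'\ell_d=\sum_jw_j$. Since $\ell_j'=-\langle u_j,\xi\rangle$,

$$S'=-\sum_jw_j\big(1+\langle u_j,\xi\rangle\big). \tag{2}$$

The nonpermanent part $\tilde S=S-n^0\|y\|\ge0$ satisfies

$$\tilde S'=-n^0-\sum_{j\text{ nonpermanent}}w_j\big(1+\langle u_j,\xi\rangle\big)\le-n^0 .$$

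Hence, at every moment,

$$\text{remaining path length}\le\tilde S/n^0. \tag{3}$$

Initially $\|y_0\|\le1-1/K$ and $\sum_j\ell_j^2\le n-n^0-n\|y_0\|^2$. The Cauchy–Schwarz inequality gives

$$\tilde S(0)\le n-n^0,\qquad S(0)\le n\sqrt{1-\|y_0\|^2}.$$

The first inequality and (3) give the bound $K-1/K$. If only one initial point is nonzero, then $S(0)\le2$, and (3) bounds the total by $S(0)/n^0\le2/n^0$.

All points remain in the unit ball, so $\ell_j\le2$. As $\sum_jw_j\ell_ju_j=0$, equation (2) yields

$$S'\le-\tfrac12\sum_jw_j\ell_j\big(1+\langle u_j,\xi\rangle\big)=-S/2 .$$

Thus $S\le n^0$ once $s\ge2\ln K$, and by (3) at most one further unit of length remains. This gives $2+2\ln K$.

In dimension one, let $W$ be the total weight of the points with $u_j=\xi$. Then $S'=-2W$. These points contribute half of $S$, and each has $\ell_j\le1-\xi y$. Hence $S'\le-S/(1-\xi y)$. Since $|y|<1$, the function $U=S/\sqrt{1-y^2}$ satisfies

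$$U'\le U\Big(-\frac1{1-\xi y}+\frac{\xi y}{1-y^2}\Big)=-\frac U{1-y^2}\le-U .$$

Therefore $S\le U\le ne^{-s}$, and the same argument gives $2+\ln K$. ∎

A *population* is any set of players that contains the permanent ones and respects the size bounds. For a newcomer $j$ of cluster $i$, let $d_j(z)=v_j(z)-z_i$.

**Lemma 2.** Let Assumptions 1 and 4 hold, and let $\mathcal P$ be a population with averaged gradient map $F$. The solutions of $\mathrm{VI}(F)$ are the points $X(z)$ for which

$$z_i=\text{the mean of }v_j(z)\text{ over cluster }i\text{ of }\mathcal P,\qquad i=1,\dots,m. \tag{4}$$

At such a fixed point, $d_j(z)=(F_i-g_j)(X(z))$.

If $\rho(TH)<1$, there is exactly one fixed point. Removing a set $\mathcal Q_i$ of newcomers from each cluster $i$ then changes it to a point $z'$ with

$$|z-z'|\le(I-TH)^{-1}\,\mathrm{col}\Big(\sum_{j\in\mathcal Q_i}\|d_j(z)\|\Big)_{i=1}^m .$$

*Proof:* Write (4) as $z=\Phi(z)$. By the definition of the values, $\Phi=(G-F)\circ X$. A point $x$ solves $\mathrm{VI}(F)$ exactly when $x=X(z)$ with $z=G(x)-F(x)$. This proves the first two claims.

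By (1), $|\Phi(z)-\Phi(z')|\le TH|z-z'|$. If $\rho(TH)<1$, then $\Phi$ is a contraction in the block maximum norm weighted by $(I-TH)^{-1}\mathbf 1$.

Finally, let $\Phi'$ and $n_i'$ belong to the reduced population. Equation (4) gives

$$z_i=\Phi_i'(z)+\frac1{n_i'}\sum_{j\in\mathcal Q_i}d_j(z).$$

Subtract $z_i'=\Phi_i'(z')$ and use $(I-TH)^{-1}\ge0$. ∎

The next lemma closes the feedback loop.

**Lemma 3.** Let Assumptions 1 and 4 hold, with $\rho(TH)<1$. Let $\mathcal P^0,\dots,\mathcal P^t$ be successive populations, all containing $\mathcal P^0$, with fixed points $z^0,\dots,z^t$. For a player arriving at step $k$, put $e_j=d_j(z^{k-1})$. Let $E_i$ be the sum of $\|e_j\|/n_i^0$ over all arrivals in cluster $i$. Then

$$\sum_{k=1}^t|z^k-z^{k-1}|\le2(I-TH)^{-1}E .$$

*Proof:* Fix a cluster $i$. At time $k$, assign to each member the point

$$b_j^k=\begin{cases}v_j(z^k)-v_j(z^0),&j\in\mathcal P^0,\\ v_j(z^k)-z_i^0,&j\notin\mathcal P^0.\end{cases}$$

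By (4), their mean is $z_i^k-z_i^0$. All points are zero at time $0$, and permanent points remain zero. The configuration at time $k$ arises from its predecessor in three moves:

1. Insert the arriving players at the current mean, or delete the departing ones.
2. Displace each arriving player by $e_j$.
3. Displace every nonpermanent player by $v_j(z^k)-v_j(z^{k-1})$.

For the given sequence of populations, insertions and deletions are linear maps of the configuration. The configuration is thus the sum of the separate evolutions of all displacements, each governed by Lemma 1.

A displacement in move 2 contributes at most $2\|e_j\|/n_i^0$ to the path length of the mean. Move 3 contributes at most $T_i(H|z^k-z^{k-1}|)_i$. Hence $\Delta=\sum_k|z^k-z^{k-1}|$ satisfies $\Delta\le2E+TH\Delta$, which proves the claim. ∎

**Theorem 1.** Let Assumptions 1–4 hold, with $\rho(TH)<1$. Let $A_i^t$ be the number of arrivals in cluster $i$ up to time $t$. For every order of arrivals and departures, each stage has a unique NE, and

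$$\sum_{k=1}^t\|x^{*,k}-x^{*,k-1}\|\le\frac{2M}\mu\,\mathbf 1^\top(I-TH)^{-1}\mathrm{col}\big(A_i^t/n_i^0\big)_{i=1}^m . \tag{5}$$

Moreover, for a constant $C$ depending only on $H$, $T$, the $K_i$ and the $n_i^0$,

$$\sup_k\|x^{*,k}-x^{*,0}\|\le CM/\mu. \tag{6}$$

*Proof:* Uniqueness and (5) follow from Lemmas 2 and 3, because $X$ is $1/\mu$-Lipschitz. They also give (6) when $M=0$, so let $M>0$. Below, $C$ may change from line to line but depends only on the listed data.

Let $z^k$ be the fixed point at time $k$, so that $z^0=0$. With $h=1+\max_{i,l}H_{il}$,

$$\|d_j(z)-d_j(z')\|\le h\|z-z'\|_1. \tag{7}$$

Give cluster $i$ a supply of $\lfloor(K_i-1)n_i^0\rfloor$ seats, and let $R$ be their total number. Each newcomer occupies one seat throughout its stay. A seat *changes* when it is taken or vacated.

For a time interval $J$, let $\mathrm{osc}(J)$ be the $\|\cdot\|_1$-diameter of $\{z^k:k\in J\}$. We use the truncated variation (Łochowski, 2008)

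$$V_\tau(J)=\max_{k_0<\dots<k_r\text{ in }J}\ \sum_{t=1}^r\big(\|z^{k_t}-z^{k_{t-1}}\|_1-\tau\big)^+ .$$

It is nonincreasing in $\tau$, and

$$\mathrm{osc}(J)\le V_\tau(J)+\tau,\qquad V_\tau([a,c])\le V_\tau([a,b])+V_\tau([b,c])+\tau. \tag{8}$$

Given a set $\mathcal S$ of $s$ seats, let $Y(k)$ be the largest $\|d_j(z^k)\|$ among their occupants at time $k$, or zero if there are none. We prove by induction on $s$ that there is a constant $B_s\ge1$, depending only on $s$ and the listed data, such that

$$V_{B_sM}([a,b])\le B_s\big(Y(a)+M\big) \tag{9}$$

whenever only seats of $\mathcal S$ change at steps $a+1,\dots,b$. Taking $s=R$ and $a=0$ then gives (6).

For $s=0$ the path is constant. Let $s\ge1$ and $\tau_0=B_{s-1}M$. Cut $[a,b]$ into consecutive *rounds*, each ending as soon as every seat of $\mathcal S$ has changed since its start. The last round may be incomplete. Let $\mathcal P^\flat$ be the population obtained by emptying $\mathcal S$, and let $z^\flat$ be its fixed point. Both are constant on $[a,b]$, and Lemma 2 gives

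$$\|z^k-z^\flat\|_1\le CY(k). \tag{10}$$

*Step 1: boundedly many rounds.* For each integer $P$ there is a constant $D_P\ge1$ such that every union $J=[a',b']$ of at most $P$ consecutive rounds satisfies

$$V_{\tau_0}(J)+\max_{k\in J}Y(k)\le D_P\big(Y(a')+M\big). \tag{11}$$

Consider first a single round. Before its last step, some seat of $\mathcal S$ has not changed. The induction hypothesis and (8) therefore bound $V_{\tau_0}$ and the oscillation on $[a',b'-1]$ by a constant times $Y(a')+M$. By (7) and Assumption 3,

$$Y(k)\le Y(a')+M+h\,\mathrm{osc}([a',k]).$$

The last step moves $z$ by at most $C(Y(b'-1)+M)$, by Lemma 2 for a departure and Lemma 3 for an arrival. This proves (11) for one round. Iterating with (8) proves it for $P$ rounds.

*Step 2: a large mismatch is halved.* We find constants $P$ and $B$ with the following property. If $J=[a',b']$ consists of $P$ complete rounds and $\bar Y:=Y(a')\ge BM$, then $Y\le\bar Y/2$ at the end of one of these rounds.

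For $P$ still to be chosen, set $B=PB_{s-1}\exp(2RD_P+1)$. For a player $j$ arriving in $(a',b']$, let $o_j$ be the oscillation from the time just before its arrival to its last time of presence in $J$. These intervals are disjoint for successive occupants of one seat. If $\nu(\tau)$ counts the players with $o_j>\tau$, then (11) gives

$$\int_{\tau_0}^\infty\nu(\tau)\,d\tau=\sum_j(o_j-\tau_0)^+\le RV_{\tau_0}(J)\le2RD_P\bar Y .$$

Since $\ln(\bar Y/(P\tau_0))>2RD_P$, some $\tau\in[\tau_0,\bar Y/P]$ satisfies $\tau\nu(\tau)\le\bar Y$.

Remove the arriving players with $o_j\le\tau$ from all populations in $J$, and call the resulting fixed points $\hat z^k$. While present, a removed player has $\|d_j(z^k)\|\le M+h\tau\le2h\tau$. Lemma 2 gives

$$\|z^k-\hat z^k\|_1\le C\tau .$$

By (7), each of the $\nu(\tau)$ remaining arrivals has mismatch at most $C\tau$ in this reduced history.

Now place $\mathcal P^\flat$ at the front of the reduced history, so that the occupants of $\mathcal S$ at time $a'$ become arrivals. By (7) and (10), their mismatches are at most $C\bar Y$. No member of $\mathcal P^\flat$ leaves. Lemma 3 thus bounds the path length of $\hat z$ on $J$ by

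$$C\big(\bar Y+\tau\nu(\tau)\big)\le C\bar Y,$$

where $C$ does not depend on $P$.

On one of the $P$ rounds, $\hat z$ has length at most $C\bar Y/P$. As $\tau\le\bar Y/P$, the oscillation of $z$ on that round is also at most $C\bar Y/P$. Every occupant of $\mathcal S$ at the end of the round arrived during it. Since $M\le\bar Y/P$, inequality (7) gives $Y\le C\bar Y/P$ at that time. Choose $P\ge2C$.

*Step 3: conclusion.* Group the rounds into consecutive blocks. A block starting with $Y\ge BM$ runs until the first end of a round at which $Y$ has halved, or until $b$. By Step 2 it has at most $P$ rounds. A block starting with $Y<BM$ is a single round. Let $c$ be the start of the first block of the second kind, or $c=b$ if there is none.

Before $c$, the starting values of $Y$ decrease geometrically and are at least $\tau_0$. By (8) and (11),

$$V_{\tau_0}([a,c])\le(4D_P+2)Y(a).$$

From $c$ on, every block starts with $Y\le D_P(B+1)M$. Inequalities (11) and (10) then give $\mathrm{osc}([c,b])\le B'M$ for a constant $B'$, so $V_{B'M}([c,b])=0$. By (8), claim (9) holds with $B_s=\max\{B_{s-1},B',4D_P+2\}$. ∎

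**Remark 2.** The bound on $z^k$ and (7) give $\|g_j(x^{*,0})-G_i(x^{*,0})\|=\|d_j(0)\|\le CM$ for every newcomer. The baseline gradient bound assumed by Sun et al. (2026) therefore follows, with a larger constant.

We turn to instability, with $q_i=1$ and $\Omega_i=\mathbb R$. Here $z=G(x)$. We use newcomers of cluster $i$ with

$$g_j=G_i-\theta G_l-c,\qquad\text{so that}\qquad v_j(z)=c+\theta z_l, \tag{12}$$

where $l\ne i$ and $|\theta|\le H_{il}$. Their costs are obtained by integrating in $x_i$. Such a player has *slope* $\theta$ in $z_l$, and is *neutral* if $\theta=0$. The constant $c$ sets its value on entry. If that value is the current $z_i$, the player has zero mismatch and its arrival does not move the equilibrium.

**Lemma 4.** For every rational $K>1$ and every $M>0$, there is a two-cluster game satisfying Assumptions 1–4, with $K_i=K$ and $\rho(H)=3K/(2(K-1))$, whose NE diverges exponentially. Every stage is $1/4$-strongly monotone.

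*Proof:* Take $G(x)=x$, equal core sizes $n^0$ with $Kn^0$ an integer, and $\theta=3K/(2(K-1))$. Fill cluster 1 with neutral players of value $M$, so that $z=(a,0)$ with $a=(1-1/K)M$. Then repeat two moves.

- Fill cluster 2 with players of value $0$ and slope $\theta$ in $z_1$, and let the newcomers of cluster 1 leave. Now $z=(0,-3a/2)$.
- Fill cluster 1 with players of value $0$ and slope $-\theta$ in $z_2$, and let the newcomers of cluster 2 leave. Now $z=(-9a/4,0)$.

Each repetition multiplies $a$ by $-9/4$. Every stage has Jacobian $\begin{pmatrix}1&s_1\\-s_2&1\end{pmatrix}$ with $s_1,s_2\in[0,3/2]$, whose symmetric part is at least $I/4$. ∎

With $K=2$ and $n^0=1$, at most four players are ever present. In large clusters, much weaker heterogeneity suffices.

**Theorem 2.** Let $m\ge2$, $\Omega_i=\mathbb R$ and $M>0$. Take any baseline satisfying Assumption 1, with any core sizes. Let $\hat H$ be a fixed nonnegative matrix with zero diagonal such that either

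(i) $\rho(\hat H)>2$, or

(ii) its only nonzero entries are $\hat H_{i,i-1}=\vartheta$, with indices modulo $m$, and $\vartheta^{m-1}>2$.

For every sufficiently large $K$, there is a sequence of single arrivals and departures satisfying Assumptions 2–4, with $K_i=K$ and $H=\hat H/\ln K$, such that

$$\limsup_{k\to\infty}\frac1k\ln\|x^{*,k}-x^{*,0}\|>0 .$$

Every stage is $\mu/2$-strongly monotone, and every newcomer's cost is $\mu/2$-strongly convex in its own strategy. All but finitely many newcomers have zero mismatch.

*Proof:* With newcomers of the form (12), $F^k=G-\Theta G-\text{const}$, where $|\Theta_{il}|\le H_{il}$. For large $K$ we have $\|H\|L\le\mu/2$, which gives the monotonicity and convexity claims. In particular, (4) has a unique solution at every stage.

Count the players of cluster $i$ in units of $n_i^0$, so that its core is one unit of value zero. Groups enter and leave one player at a time. Put

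$$u=\lfloor K/(\ln K)^m\rfloor,\qquad\bar u=\lfloor K/3\rfloor,\qquad\beta=\frac{\bar u}{\bar u+u+1}.$$

Fix $\kappa<1/2$ such that $\kappa\rho(\hat H)>1$ in case (i), or $(2\kappa\vartheta)^{m-1}>2$ in case (ii). Let $\Lambda=\kappa\ln K$. We use two operations.

*Discharge.* Suppose a cluster consists of its core and two groups of $u$ units. The groups have fixed values $\alpha$ and $\alpha'$, with $0$ in the closed interval between them. For a small fixed $\eta>0$, let

$$u_r=\lceil ue^{-r\eta}\rceil,\qquad 0\le r\le\lfloor\eta^{-1}\ln u\rfloor .$$

Reduce the group sizes alternately,

$$(u_r,u_r)\to(u_{r+1},u_r)\to(u_{r+1},u_{r+1}),$$

and finally let both groups leave. Call the change of the cluster mean in one reduction a *stroke*. There are $Q=O(\ln K)$ strokes.

At sizes $(p,p')$ the mean is $(p\alpha+p'\alpha')/(p+p'+1)$. The two strokes with index $r$ therefore have total length $|\alpha-\alpha'|\big(\tanh(\eta/2)+O(1/u_r)\big)$. Since $\sum_r1/u_r\le1/(1-e^{-\eta})$, all strokes together have length at least

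$$|\alpha-\alpha'|\Big(\frac{\tanh(\eta/2)}\eta\ln u-O_\eta(1)\Big)\ge\Lambda|\alpha-\alpha'|, \tag{13}$$

provided $\eta$ is small enough and then $K$ is large enough.

*Accumulation.* Suppose cluster $i$ consists of its core, an *anchor* of $u$ neutral units of value zero, and a *crowd* of $\bar u$ identical units. Then $z_i$ is $\beta$ times the crowd's value. To *renew* the crowd, admit a new one at the current value $z_i$ and let the old one leave.

Before a stroke $\delta$ of cluster $l$, renew the crowd with slope $H_{il}\,\mathrm{sign}(\delta)$ in $z_l$. The renewal and the stroke together give

$$z_i\leftarrow\beta\big(z_i+H_{il}|\delta|\big). \tag{14}$$

A neutral renewal multiplies $z_i$ by $\beta$. These losses will be negligible, because

$$(1-\beta)Q^{m-1}=O(1/\ln K). \tag{15}$$

A cluster with an anchor, a neutral crowd and $z_i=a\ge0$ is said to *store* $a$. It can *fire*: it admits $u$ neutral units at value $a$, dismisses its crowd, and discharges the anchor and the new group. By (13), the strokes have total length at least $\Lambda a$.

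A cluster consisting only of its core can be made to store $0$ by arrivals of value zero. It can be made to store $\beta M$ by admitting an anchor and then a neutral crowd of value $M$. During these arrivals $z_i\in[0,M]$, so Assumption 3 holds. We use them only at the start, and all other arrivals have zero mismatch. For large $K$, no operation needs more than $K$ units in a cluster.

*Case (i).* Initially let every cluster store $\beta M$. Fire the clusters in the order $1,\dots,m$, and repeat. While cluster $l$ discharges, all other clusters accumulate its strokes. Afterwards they renew neutrally, and cluster $l$ is reset to store $0$. During this firing, the members of cluster $l$ are neutral and nobody responds to a coordinate other than $z_l$. Thus (13) and (14) apply.

Ignoring the factors $\beta$, a firing leaves stored amounts at least as large as those given by

$$a_i\leftarrow a_i+\Lambda H_{il}a_l\quad(i\ne l),\qquad a_l\leftarrow0 .$$

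Let $\pi\ge0$ be a nonzero left Perron vector of $H$. Since $H_{ll}=0$, this update increases $\pi^\top a$ by $(\Lambda\rho(H)-1)\pi_la_l$. In one sweep of these updates, each cluster fires with at least its amount at the start of the sweep.

The updates are linear and monotone, so an actual sweep multiplies $\pi^\top a$ by at least

$$\beta^{m(Q+1)}\kappa\rho(\hat H).$$

By (15), this exceeds one for large $K$.

*Case (ii).* Put $\theta=\vartheta/\ln K$. Let cluster 1 store $a>0$ and cluster $m$ store $0$, with only the cores present elsewhere. Fire cluster 1.

Each cluster $i$ with $2\le i\le m-1$ acts as a relay. Before every stroke $\delta$ of cluster $i-1$, it admits two groups of $u$ units at value zero, with slopes $\theta$ and $-\theta$ in $z_{i-1}$. The stroke leaves $z_i=0$ and changes their values to $\pm\theta\delta$. Cluster $i$ then discharges completely before cluster $i-1$ continues. Meanwhile $z_1,\dots,z_{i-1}$ stay fixed, because cluster 1 is neutral. By (13), one stroke of length $|\delta|$ produces strokes of total length at least $2\theta\Lambda|\delta|$.

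Cluster $m$ accumulates the at most $Q^{m-1}$ strokes of cluster $m-1$, and then renews neutrally. It now stores at least

$$\beta^{Q^{m-1}+1}\,\theta(2\theta\Lambda)^{m-2}\Lambda a=\tfrac12\beta^{Q^{m-1}+1}(2\kappa\vartheta)^{m-1}a .$$

By (15), the factor multiplying $a$ exceeds one for large $K$. All other clusters are back to their cores, so the procedure can be repeated after a cyclic relabeling.

In both cases, each repetition uses a bounded number of events and gains a fixed factor greater than one. Finally, $\|x^{*,k}-x^{*,0}\|\ge\|z^k\|/L$. ∎

For $K>1$, let $\rho_*(K)$ be the infimum of $\rho(H)$ over all open games that satisfy Assumptions 1–4 with $K_i=K$ and have an unbounded NE sequence. The number of clusters is unrestricted. Let $\rho_*^{\rm sc}(K)$ be the same infimum over games with scalar strategies.

**Theorem 3.** There is an absolute constant $C_0$ such that, for all $K>1$,

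$$\frac1{4\ln K}\le\rho_*(K)\le\rho_*^{\rm sc}(K)\le\frac{C_0}{\ln K}.$$

Moreover,

$$\lim_{K\to\infty}\rho_*^{\rm sc}(K)\ln K=1 .$$

*Proof:* Theorem 1 and (1) give the first inequality. Theorem 1 also gives $\rho_*^{\rm sc}(K)\ge1/(2+\ln K)$.

Theorem 2(ii), with $G(x)=x$, gives $\limsup_{K\to\infty}\rho_*^{\rm sc}(K)\ln K\le2^{1/(m-1)}$ for every $m\ge2$. This proves the limit, and the upper bound for $K$ above an absolute constant $K_0$.

For $K\le K_0$, apply Lemma 4 to rationals increasing to $K$. Since $K-1\ge\ln K$, this gives $\rho_*^{\rm sc}(K)\le3K_0/(2\ln K)$. ∎

Now adopt the random timing of Sun et al. (2026). Independently of the past, each step is an update, arrival or departure step with probabilities $p_u,p_a,p_d>0$. Arrival and departure sets may be empty, and at most $\bar A\ge1$ players join a cluster in one step. Let $\hat x^k$ be a profile that has a fixed initial value and changes only at update steps. Put $\varepsilon_k=\|\hat x^k-x^{*,k}\|$.

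**Corollary 1.** (a) Under the hypotheses of Theorem 1, suppose every update gives $\varepsilon_k\le\gamma\varepsilon_{k-1}$ for a fixed $\gamma<1$. Then

$$\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\mathbb E\varepsilon_k\le\frac{2p_a\bar AM}{\mu p_u(1-\gamma)}\,\mathbf 1^\top(I-TH)^{-1}\mathrm{col}(1/n_i^0)_{i=1}^m .$$

(b) In the setting of Theorem 2, the arriving and departing players can be chosen so that every such $\hat x^k$ has $\limsup_k k^{-1}\ln\varepsilon_k>0$ almost surely.

*Proof:* For (a), we have

$$\mathbb E\varepsilon_k\le\big(1-p_u(1-\gamma)\big)\mathbb E\varepsilon_{k-1}+\mathbb E\|x^{*,k}-x^{*,k-1}\| .$$

Sum over $k$, and use (5) with $\mathbb EA_i^t\le p_a\bar At$.

For (b), execute the next event of Theorem 2 whenever a step of the required type occurs, and otherwise leave the population unchanged. Almost surely, the number of executed events grows linearly in $k$. The NE increments are then exponentially large along a subsequence, since their partial sums are. At each executed event, $\varepsilon_{k-1}+\varepsilon_k\ge\|x^{*,k}-x^{*,k-1}\|$. ∎

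**Remark 3.** Part (a) applies to projected gradient play with exact cluster averages and a small stepsize, provided the $F^k$ are uniformly Lipschitz and strongly monotone. No communication protocol is analyzed here. Part (b) applies even to a central solver that computes the exact NE at every update, so neither better connectivity nor rarer events removes the obstruction.

## 4. EXAMPLES

Consider linear Cournot competition without quantity limits. The baseline is $G(x)=Ax-b$ with $A=D+c\mathbf 1\mathbf 1^\top$, where $D$ is positive diagonal and $c>0$. Suppose newcomers differ from their enterprise only in their own quadratic and linear production costs:

$$g_j=G_i+dx_i+\text{const},\qquad|d|\le\sigma .$$

Every stage is then an exact potential game.

**Proposition 1.** Let $m\ge2$ and $\sigma,M>0$. For all sufficiently large $K$, some order of such arrivals and departures satisfies Assumption 3 and makes the NE diverge exponentially, while every stage is $\mu/2$-strongly monotone.

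*Proof:* We may assume $\sigma\le\mu/2$, which gives the monotonicity claim. Let $W=A^{-1}$. Then $|dW_{ii}|\le1/2$, and $W_{12}=W_{21}\ne0$ by the Sherman–Morrison formula.

Apply the two-cluster construction of Theorem 2(ii) to clusters 1 and 2, leaving the others at their cores. Only the accumulating crowd is not neutral, and its value is now a constant minus $d(Wz)_i$. A renewal followed by a stroke $\delta$ of the other cluster gives

$$z_i'=\beta\big(z_i-dW_{ii}(z_i'-z_i)-dW_{12}\delta\big).$$

Equivalently, $z_i'=\beta'(z_i+\theta'\delta)$, where

$$1-\beta'=\frac{1-\beta}{1+\beta dW_{ii}}\le2(1-\beta),\qquad\theta'=-\frac{dW_{12}}{1+dW_{ii}} .$$

A suitable choice $d=\pm\sigma$ gives $\theta'\delta\ge\frac23\sigma|W_{12}||\delta|$. Each firing thus multiplies the stored amount by at least $(1-o(1))\frac23\sigma|W_{12}|\Lambda$, which exceeds one for large $K$. ∎

A single optimizing cluster behaves differently.

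**Proposition 2.** Let $m=1$ and $\Omega=\mathbb R^{q_1}$, and let every $f_j$ be $\mu$-strongly convex. Under Assumption 3, with no bound on size or heterogeneity,

$$\|x^{*,k}-x^{*,0}\|\le\frac M\mu\sqrt{A_1^k/n_1^0}.$$

*Proof:* Define

$$\Psi^k=\min_x\Big[\sum_{j\in\mathcal V_1^0}\big(f_j(x)-f_j(x^{*,0})\big)+\sum_{j\in\mathcal V_1^k\setminus\mathcal V_1^0}\big(f_j(x)-\min f_j\big)\Big].$$

The minimum is attained at $x^{*,k}$, and $\Psi^0=0$. A departure removes nonnegative terms. Evaluating at $x^{*,k-1}$ shows that each arrival adds at most $M^2/(2\mu)$. Hence $\Psi^k\le A_1^kM^2/(2\mu)$. At $x^{*,k}$, the first sum is at least $n_1^0\mu\|x^{*,k}-x^{*,0}\|^2/2$ and the second is nonnegative. ∎

In optimization, a like-minded newcomer agrees with the whole decision vector. In a game, it agrees only with its own cluster's response, and later moves of other clusters can create new disagreement inside that cluster.

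## 5. CONCLUSION

When newcomers resemble their cluster at the current equilibrium, worst-case stability of an open multi-cluster game is governed by the product $\rho(H)\ln K$. Below the threshold, the NE remains bounded under every order of events. Above it, there are unconstrained games whose NE diverges exponentially although every stage is strongly monotone.

Three questions remain. For a fixed zero-diagonal interaction pattern with scalar strategies, the asymptotic constant is located only between one and two. The constant in (6) comes from an induction and is probably far from optimal. Finally, the divergent histories select who enters and leaves, and the threshold under uniformly random departures is unknown.
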